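\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\relint}{\operatorname{relint}}
\begin{document}
\title{An Upper Bound Theorem for Convex Partitions and Convex-area-wise Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Upper Bound Theorem for Convex Partitions}
\institute{}
\maketitle

\begin{abstract}
This paper extends the Upper Bound Theorem to convex partitions that need not be face-to-face. Let $\R^d$ be partitioned into $M\ge d+2$ convex areas, at least one of which has a vertex. For every $j$, the maximum total number of $j$-faces of the areas is determined exactly, and the linear pieces of a max-affine function attain it. For fixed $d$ the maximum number of faces is $\Theta(M^{\lceil d/2\rceil})$. In every even dimension $d\ge4$, this improves the area-by-area bound by a factor of order $M$. The proof breaks ties in a generic direction and shows that the resulting dual complex is a homology sphere. For fixed $d$, it also bounds overlays of partitions, and it gives a polynomial-time regression algorithm whose output, a list of rules, competes on arbitrary data with every piecewise linear model whose $M$ convex areas cover $\R^d$. Covering is essential: when a default area is left uncovered and $d\ge3$, enclosing $M$ groups of points in disjoint areas can require $\Omega(M^{\lfloor d/2\rfloor+1})$ vertices.
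\end{abstract}

\section{Introduction}
Multiple-model linear regression describes a dataset $\bm{DS}=\{(x_i,y_i)\mid x_i\in\R^d,\ y_i\in\R,\ 1\le i\le n\}$ by different linear functions on different regions. Lyu and Li \cite{LL} proposed convex-area-wise linear functions (CALF), which have $M$ disjoint convex polyhedral areas and a default model on the rest of the space. They proved that this class strictly contains the differences of max-affine functions. A CALF may be discontinuous, and its areas need not meet face-to-face: one facet of an area may touch parts of many other areas.

This raises a basic question: how complicated can $M$ such areas be? The number of their faces determines how many simplices are needed to represent the model, and thus how well it can be fitted one simplex at a time. Earlier work answers the question only in part.

1. The pieces of a max-affine function are projections of the facets of a $(d+1)$-dimensional polyhedron. They have $O(M^{\lceil d/2\rceil})$ faces by McMullen's Upper Bound Theorem \cite{McM}, and exact bounds are known for such polyhedra \cite{BL} and for Voronoi diagrams \cite{Sei}. General convex partitions are not projections of this kind.

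2. For a face-to-face partition, one can triangulate the dual cell complex by pulling \cite{DRS} and apply Stanley's theorem for spheres \cite{St75}. General convex partitions, studied in \cite{LZ}, do not come with such a complex. Their intersections can even be too numerous. Arrange $M/2$ wedges around a flat of codimension two, and cut each wedge by its own generic hyperplane. Then $\Omega(M^{d-2})$ different points are intersections of areas.

3. Each area has fewer than $M$ facets, so McMullen's theorem applied to each area gives $O(M^{\lfloor d/2\rfloor+1})$ faces. This is the right order for odd $d$. For $d=2$, planarity gives $O(M)$, and even disjoint convex sets that do not cover the plane can be enclosed in non-overlapping convex polygons with $O(M)$ sides \cite{ERS}. For even $d\ge4$, we know of no better general bound.

The contributions of this paper are as follows. In asymptotic statements, $d$ and $r$ are fixed.
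\begin{itemize}
\item Every convex partition of $\R^d$ in which some area has a vertex has a dual simplicial homology sphere. The sphere has one vertex per area and one at infinity, and it records every face of every area (Theorem~\ref{sphere} and Lemma~\ref{flag}).
\item The exact Upper Bound Theorem for these partitions follows (Theorem~\ref{main}). For example, $M\ge6$ areas in $\R^4$ have at most $(M-3)(M-4)-1$ distinct vertices, whereas the area-by-area bound is cubic.
\item Inside any simplex, the overlay of $r$ convex partitions with $M$ areas in total can be dissected into $O(M^{\lfloor(d+r)/2\rfloor})$ simplices (Theorem~\ref{overlay}). For max-affine partitions, this order is known from the upper bound theorem for Minkowski sums \cite{AS}.
\item On arbitrary data, a polynomial-time algorithm finds $O(M^{\lceil d/2\rceil}\log(1/\epsilon))$ rules whose mean squared error exceeds that of the best $M$-area model without default area by at most $\frac{\epsilon}{n}\sum_i y_i^2$ (Theorem~\ref{fit}).
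\item If a default area is allowed, the area-by-area bound is tight for all $d\ge3$, even when the areas around the given data are chosen optimally (Theorem~\ref{default}).
\end{itemize}

Section 2 gives the definitions, the main theorem and the known results that are used. Section 3 contains the algorithms and the proofs. Section 4 concludes the paper.

\section{Preliminaries and Problem Definition}
This section defines the functions and the regression problem, and then lists the cited tools.

\subsection{Complete Convex-area-wise Linear Function}
\begin{definition}[Convex Partition, Complete CALF]
A convex partition of $\R^d$ is a family of closed convex polyhedra $C_1,\dots,C_M$, called areas, which cover $\R^d$ and have nonempty, pairwise disjoint interiors. A complete CALF with $M$ areas is a function that is affine on the interior of each area of such a partition.
\end{definition}

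Thus a complete CALF has no default area, and its values on boundaries are disregarded. Let $f_j(C)$ be the number of $j$-dimensional faces of a polyhedron or complex $C$. A \emph{flag} of a polytope is a chain of faces with one face of each dimension. Let $c_i(M,D)$ be the number of $i$-faces of the cyclic $D$-polytope with $M$ vertices. For fixed $D$, every $c_i(M,D)$ is $O(M^{\lfloor D/2\rfloor})$, and $c_{D-1}(M,D)$ has exactly this order \cite{Zie}.

\begin{theorem}[Upper Bound Theorem]\label{main}
Let $C_1,\dots,C_M$ be a convex partition of $\R^d$ with $M\ge d+2$, in which some area has a vertex. Then
\[
\sum_{a=1}^M f_j(C_a)\le
\begin{cases}
(d+1)\,\bigl(c_d(M,d+1)-1\bigr), & j=0,\\
(d+1-j)\,c_{d-j}(M,d+1), & 1\le j\le d,
\end{cases}
\]
and at most $c_d(M,d+1)-1$ distinct points are vertices of areas. The linear pieces of one max-affine function attain all these bounds simultaneously.
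\end{theorem}
The proof is given in Section 3.2.

\subsection{Regression with Complete CALF}
\begin{definition}[Complete CALR Problem]
$ $

\textbf{Input:} A dataset $\bm{DS}$, an integer $M\ge1$ and $0<\epsilon\le1/2$.

\textbf{Output:} A function $h$ with $L(h)\le L(f)+\epsilon\sum_i y_i^2$ for every complete CALF $f$ that has at most $M$ areas and no $x_i$ on the boundary of an area. Here $L(h)=\sum_i(y_i-h(x_i))^2$.
\end{definition}
The output need not be a CALF with $M$ areas. Nothing is assumed about the noise or the separability of the data.

\subsection{Results Used Without Proof}
A finite poset carries the topology of its order complex, whose simplices are the chains. Homology and cohomology have coefficients in $\mathbb{F}_2$.

\begin{lemma}[\cite{Bj,Sp}]\label{top}
(1) An order-preserving map $\pi:Q\to R$ of finite posets is a homotopy equivalence if every $\pi^{-1}(R_{\ge c})$ is contractible (Quillen).

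(2) If $g:Q\to Q$ is order-preserving and $g(e)\le e$ for all $e$, then $Q$ is homotopy equivalent to $g(Q)$.

(3) A closed continuous surjection between locally contractible metric spaces, whose fibers are compact contractible polyhedra, induces isomorphisms in cohomology (Vietoris--Begle).

(4) For a compact polyhedron $F\subset S^k$, one has $H_i(S^k,S^k\setminus F)\cong H^{k-i}(F)$.
\end{lemma}

A simplicial complex is a \emph{homology $(D-1)$-sphere} if the link of every face $I$, including $I=\emptyset$, has the homology of $S^{D-1-|I|}$. Its links are again homology spheres. The $h$-numbers of a $(D-1)$-dimensional complex are defined by
\begin{equation}\label{fh}
f_{k-1}=\sum_{i=0}^k\binom{D-i}{k-i}h_i,\qquad 0\le k\le D.
\end{equation}

\begin{lemma}\label{hvec}
Let $\Delta$ be a homology $(D-1)$-sphere.

(1) $h_i(\Delta)=h_{D-i}(\Delta)$. Both $\Delta$ and the complex obtained by deleting any one vertex are Cohen--Macaulay of dimension $D-1$ \cite{St96}.

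(2) A Cohen--Macaulay complex of dimension $D-1$ with $N$ vertices has $h_i\le\binom{N-D+i-1}{i}$. The boundary of the cyclic $D$-polytope with $N$ vertices attains this bound for $i\le D/2$. Hence $f_i(\Delta)\le c_i(N,D)$ if $\Delta$ has $N$ vertices \cite{St75}.

(3) $h_{i-1}(\Delta)\le h_i(\Delta)$ for $1\le i\le(D+1)/2$. This is part of the $g$-theorem for spheres \cite{Adi,PP}; see \cite{KX} for homology spheres over $\mathbb F_2$.
\end{lemma}
Part (3) is needed only for the exact values in Theorem~\ref{main}. No asymptotic bound below depends on it.

\section{Algorithm and Analysis}
This section constructs the dual complex and uses it to count faces. It then treats overlays, regression and the default area.

\subsection{Construction of the Dual Complex}
It is convenient to work with cones. Let $D\ge2$, and let $\mathcal K=\{K_a\}$ be a convex partition of $\R^D$ into $N$ polyhedral cones with apex $0$. Assume that some cone is \emph{pointed}, that is, contains no line. For a set $I$ of indices, write $K_I=\bigcap_{a\in I}K_a$.

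The facet hyperplanes of all the cones divide $\R^D$ into relatively open convex cones, called \emph{cells}. Every face of every $K_I$ is a union of cells. Write $\sigma\le\tau$ if the cell $\sigma$ lies in the closure of the cell $\tau$. Since some cone is pointed, $\{0\}$ is a cell. The poset $P$ of the other cells is the face poset of a regular cell decomposition of $S^{D-1}$, so its order complex is a barycentric subdivision of that sphere.

\begin{algorithm}[!htb]
\caption{dual($\mathcal K$)}
\KwIn{A partition $\mathcal K$ of $\R^D$ into cones, at least one of them pointed}
\KwOut{A simplicial complex $\Delta$ with one vertex per cone}
Choose $w$ in the interior of a pointed cone and on none of the facet hyperplanes\;
\For{each cell $\sigma$}{
Pick $x\in\sigma$, and let $b(\sigma)$ be the index $a$ with $x+\varepsilon w\in\operatorname{int}K_a$ for all small $\varepsilon>0$\;}
\Return $\Delta=\{\{b(\sigma_1),\dots,b(\sigma_k)\}\mid \sigma_1<\dots<\sigma_k\text{ in }P,\ k\ge0\}$\;
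\end{algorithm}

Breaking ties by a generic direction is the usual way to obtain half-open decompositions, see \cite{KV}. In the face-to-face case, $\Delta$ is a pulling triangulation of the dual complex. The point here is that this particular rule still works when there is no dual cell complex.

For small $\varepsilon>0$, the point $x+\varepsilon w$ lies in a full-dimensional cell that depends only on $\sigma$. So the \emph{label} $b(\sigma)$ is well defined. Write $b(x)=b(\sigma)$ for $x\in\sigma$. Clearly $x\in K_{b(x)}$. Since $\operatorname{int}K_a+K_a\subset\operatorname{int}K_a$,
\begin{equation}\label{absorb}
b(x)=a,\quad y\in K_a\quad\Longrightarrow\quad b(x+y)=a .
\end{equation}
In particular, each set $\{x\mid b(x)=a\}$ is convex.

\begin{lemma}\label{first}
Each nonempty $I\in\Delta$ has an element $a(I)$ with the following properties.

(1) Every $y\in\relint K_I$ has label $a(I)$, and so does every $x\in K_I$ with $b(x)\in I$.

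(2) In a chain with label set $I$, the cells labelled $a(I)$ form an initial segment and lie in $K_I$.

Moreover, $1\le\dim K_I\le D+1-|I|$.
\end{lemma}
\begin{proof}
The least cell of a chain with label set $I$ lies in the closure of every cell of the chain, and hence in $K_I$. So there is a nonzero $x\in K_I$ with $b(x)\in I$. Take any $x\in K_I$ with $b(x)\in I$ and any $y\in\relint K_I$. For small $\varepsilon>0$ we have $y-\varepsilon x\in K_I$, and (\ref{absorb}) gives $b(y)=b(x)$. This proves (1).

By (1), the least cell $\sigma$ of the chain has label $a(I)$. Suppose $\sigma\le\rho\le\tau$ and $b(\tau)=a(I)$. Then $\rho\subset K_{a(I)}$ and $\sigma+\rho\subset\rho$, so $b(\rho)=a(I)$ by (\ref{absorb}). Thus the cells labelled $a(I)$ form an initial segment. They lie below cells of all the other labels, and hence in $K_I$.

Finally, let $|I|\ge2$ and $I'=I\setminus\{a(I)\}$. By (1), a point of $K_I\cap\relint K_{I'}$ would have both labels $a(I')$ and $a(I)$. So the convex set $K_I$ lies in the relative boundary of $K_{I'}$, and $\dim K_I<\dim K_{I'}$. The dimension bound follows by induction.
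\qed\end{proof}

For a cell $\rho$, possibly $\{0\}$, let $Q_I(\rho)$ be the set of chains of cells strictly above $\rho$ whose label set is exactly $I$, ordered by inclusion. The next lemma is the key step.

\begin{lemma}\label{fiber}
Let $I\in\Delta$ be nonempty and let $\rho\subset K_I$ be a cell. Suppose that either (i) $b(\rho)\notin I$, or (ii) $K_I\cap\spn\rho$ is a face of $K_I$ different from $K_I$. Then $Q_I(\rho)$ is contractible, and in particular nonempty.
\end{lemma}
\begin{proof}
Put $a=a(I)$ and $X=\{\sigma>\rho\mid\sigma\subset K_I,\ b(\sigma)=a\}$. Let $U$ be the union of the cells in $X$. We first show that $X$ is contractible.

The union $W$ of all cells $\sigma\ge\rho$ is open and convex, since it is defined by the strict signs of $\rho$ on the hyperplanes not containing $\rho$. Also $W\cap\spn\rho=\rho$. We have
\[
U=\bigl(W\cap K_I\cap\{x\mid b(x)=a\}\bigr)\setminus\rho .
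\]
In case (i), removing $\rho$ changes nothing. In case (ii), take a linear form $\ell$ that is nonnegative on $K_I$ and vanishes there exactly on $K_I\cap\spn\rho$. Removing $\rho$ then amounts to imposing $\ell>0$. So $U$ is convex in both cases. For $x\in\rho$, $y\in\relint K_I$ and small $\varepsilon>0$, the point $x+\varepsilon y$ belongs to $U$, by Lemma~\ref{first} and (\ref{absorb}). Thus $U$ is a nonempty convex cone that omits $0$, and $U\cap S^{D-1}$ is contractible.

In the barycentric subdivision, $U\cap S^{D-1}$ is the union of the open simplices whose largest cell belongs to $X$. Shrinking the barycentric coordinates outside $X$ to zero deformation retracts this set onto the order complex of $X$. Hence $X$ is contractible, and so is the poset $R$ of its nonempty chains.

Now use induction on $|I|$. If $|I|=1$, then $Q_I(\rho)=R$. Otherwise let $I'=I\setminus\{a\}$. Let $\pi:Q_I(\rho)\to R$ send a chain to its initial segment with label $a$, which is well defined by Lemma~\ref{first}(2). Fix $c\in R$ with largest cell $\sigma$. On $\pi^{-1}(R_{\ge c})$, the map
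\[
e\longmapsto c\cup\bigl(e\setminus\pi(e)\bigr)
\]
is order-preserving, sends each chain to a subchain, and has image $\pi^{-1}(c)$. Deleting $c$ identifies this image with $Q_{I'}(\sigma)$. Since $\sigma\subset K_{I'}$ and $b(\sigma)\notin I'$, the image is contractible by induction. By Lemma~\ref{top}(2) and (1), $\pi$ is a homotopy equivalence.
\qed\end{proof}

\begin{theorem}\label{sphere}
For every convex partition of $\R^D$ into $N$ cones, at least one of them pointed, the output $\Delta$ of Algorithm 1 is a homology $(D-1)$-sphere with $N$ vertices.
\end{theorem}
\begin{proof}
Every index is the label of a full-dimensional cell, so $\Delta$ has $N$ vertices. The labels define a surjective simplicial map $\varphi:S^{D-1}\to|\Delta|$ on the order complex of $P$.

Let $z$ be a relative interior point of a face $I$. The fiber $F=\varphi^{-1}(z)$ is a polyhedral complex with one product of simplices for each chain with label set $I$. Its face poset is $Q_I(\{0\})$. If $b(0)\notin I$, case (i) of Lemma~\ref{fiber} applies. Otherwise $K_I$ lies in $K_{b(0)}$, which is the pointed cone containing $w$. Then $\{0\}$ is a proper face of $K_I$, and case (ii) applies. So every fiber is contractible.

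Apply Lemma~\ref{top}(3) to $\varphi$ and to its restriction over $|\Delta|\setminus\{z\}$. It shows that $\Delta$ has the homology of $S^{D-1}$. Together with the five lemma and Lemma~\ref{top}(4), it also gives
\[
\widetilde H_{i-|I|}(\operatorname{lk}I)\cong H_i(|\Delta|,|\Delta|\setminus\{z\})\cong H_i(S^{D-1},S^{D-1}\setminus F)\cong H^{D-1-i}(F).
\]
The last group is $\mathbb F_2$ for $i=D-1$ and zero otherwise.
\qed\end{proof}

\subsection{Analysis of the Number of Faces}
The complex $\Delta$ may omit many intersections of cones, as it must in the wedge example of Section 1 when $d\ge6$. We now show that it omits no face of a cone. Call a nonempty $J\in\Delta$ \emph{tight} if $\dim K_J=D+1-|J|$. Every vertex of $\Delta$ is tight.

\begin{lemma}\label{flag}
Let $J\in\Delta$ be tight, and let $G_m\subset\dots\subset G_k=K_J$ be faces of $K_J$ with $\dim G_i=i$ and $m\ge1$. Let $\sigma_m$ be any $m$-dimensional cell in $G_m$. Then there are faces $J=J_k\subset J_{k-1}\subset\dots\subset J_m$ of $\Delta$ such that
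\[
|J_i|=D+1-i,\qquad \spn K_{J_i}=\spn G_i,\qquad \sigma_m\subset K_{J_m}.
\]
\end{lemma}
\begin{proof}
Each $G_i$ is the union of the closures of its $i$-dimensional cells. So $\sigma_m$ extends to a chain $\sigma_m<\dots<\sigma_k$ with $\sigma_i\subset G_i$ and $\dim\sigma_i=i$. By downward induction we construct $J_i\supset J$ with $|J_i|=D+1-i$ and $\sigma_i\subset K_{J_i}$. The dimension bound of Lemma~\ref{first} then forces $\spn K_{J_i}=\spn\sigma_i=\spn G_i$. Consequently $K_{J_i}\subset K_J\cap\spn G_i=G_i$.

Suppose $J_i$ is given with $i>m$, and put $\sigma=\sigma_{i-1}$. Then $\sigma\subset K_{J_i}$. The set $K_{J_i}\cap\spn\sigma=K_{J_i}\cap G_{i-1}$ is a face of $K_{J_i}$ that does not contain $\sigma_i$. By Lemma~\ref{fiber}(ii), $Q_{J_i}(\sigma)$ is contractible. A chain strictly above $\sigma$ has at most $D+1-i=|J_i|$ cells, so no two members of this poset are comparable. Therefore $Q_{J_i}(\sigma)$ consists of exactly one chain.

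The rest is the parity count of Sperner's lemma. Consider the pairs $(e,\tau)$, where $e$ is a maximal chain of $P_{\ge\sigma}$, $\tau\in e$, and $e\setminus\{\tau\}$ has label set $J_i$. Exactly one pair has $\tau=\sigma$. The other pairs come in couples, because for $\tau\ne\sigma$ the chain $e\setminus\{\tau\}$ has exactly two completions in a regular cell decomposition of a sphere. So the number of pairs is odd.

Each $e$ has $|J_i|+1$ cells, so a chain $e$ with label set $J_i$ occurs in two pairs. Hence some $e$ has label set $J_i\cup\{t\}$ with $t\notin J_i$. Take this set as $J_{i-1}$. The least cell $\sigma$ of $e$ lies in $K_{J_{i-1}}$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{main}]
Put $D=d+1$. For $1\le a\le M$, let $K_a$ be the closed cone generated by $C_a\times\{1\}$, and let $K_0=\{x\mid x_D\le0\}$. These cones partition $\R^D$, and an area with a vertex gives a pointed cone. Let $\Delta$ be the sphere of Theorem~\ref{sphere}. Let $\Lambda$ be the link of the vertex $0$, and let $B$ consist of the faces not containing $0$.

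A $j$-face of $C_a$ generates a $(j+1)$-dimensional face $G$ of $K_a$ that does not lie in $\{x_D=0\}$. Lemma~\ref{flag} with $J=\{a\}$ gives $I\in\Delta$ with $a\in I$, $|I|=d+1-j$ and $G=K_a\cap\spn K_I$. If $0\in I$, then $K_I\subset\{x_D=0\}$, which is impossible. So $I\in B$. The pair $(I,a)$ determines the face, and hence
\begin{equation}\label{count}
\sum_{a=1}^M f_j(C_a)\le(d+1-j)\,f_{d-j}(B).
\end{equation}
For $j=0$, the set $I$ alone determines the vertex. So there are at most $f_d(B)$ distinct vertices.

It remains to bound the face numbers of $B$. Sorting the faces of $\Delta$ by whether they contain $0$ gives $h_i(\Delta)=h_i(B)+h_{i-1}(\Lambda)$. In particular $h_D(B)=0$. For $1\le i\le D/2$, Lemma~\ref{hvec} applied to $\Delta$, $\Lambda$ and $B$ gives
\begin{align*}
h_{D-i}(B)=h_i(\Delta)-h_i(\Lambda)&\le h_i(\Delta)-h_{i-1}(\Lambda)\\
&=h_i(B)\le\binom{M-D+i-1}{i}.
\end{align*}
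So no $h$-number of $B$ exceeds that of the cyclic $D$-polytope with $M$ vertices, and $h_D$ is smaller by one. By (\ref{fh}), $f_i(B)\le c_i(M,D)$ for $i<d$, and $f_d(B)\le c_d(M,D)-1$. With (\ref{count}), this proves the bounds.

Sharpness comes from the classical construction. Transform the cyclic polytope projectively so that one facet faces upward and all the others face downward, as for a Schlegel diagram \cite{Zie}. Write its vertices as $(\alpha_a,-\gamma_a)$, and consider $\max_a(\alpha_a\cdot x+\gamma_a)$. The pieces of this function are the sections of the normal cones of the vertices by the hyperplane $x_D=-1$. Every $(d-j)$-face of the polytope, except the upper facet, gives a $j$-face of exactly $d+1-j$ pieces. So all the bounds are attained.
\qed\end{proof}

\subsection{Sums of Complete CALF}
The sum of $r$ complete CALF is affine on each area of the overlay of their partitions. The overlay is handled by a form of the Cayley trick \cite{DRS}.

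\begin{theorem}\label{overlay}
Fix $d,r\ge1$. Consider $r$ convex partitions of $\R^d$ with $M$ areas in total, and a $d$-simplex $\Omega$. Then $\Omega$ is a union of $O(M^{\lfloor(d+r)/2\rfloor})$ $d$-simplices with disjoint interiors, each contained in one area of every partition.
\end{theorem}
\begin{proof}
Write $\Omega=\{\ell_1\ge0,\dots,\ell_{d+1}\ge0\}$. Replace the first partition by its full-dimensional intersections with $\Omega$, together with the $d+1$ areas $\{\ell_1\ge0,\dots,\ell_{i-1}\ge0,\ \ell_i\le0\}$. Some area now has a vertex.

Let $F_1,\dots,F_r$ be the cones over the facets of a simplex around the origin of $\R^{r-1}$, with $F_1=\{0\}$ if $r=1$. The sets $C\times F_i$, where $C$ is an area of the $i$-th partition, form a convex partition of $\R^{d+r-1}$. Pass to cones as in the proof of Theorem~\ref{main}. This gives a homology sphere $\Delta$ with $D=d+r$ and at most $M+d+2$ vertices.

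Let $C^1\cap\dots\cap C^r\subset\Omega$ be a $d$-dimensional area of the overlay, and let $J$ index the $r$ sets $C^i\times F_i$. Then $K_J$ is the cone over $(C^1\cap\dots\cap C^r)\times\{0\}$, of dimension $d+1=D+1-r$. Choose a $(d+1)$-dimensional cell $\sigma\subset K_J$. It lies over the interior of the overlay area, so only the cones indexed by $J$ contain it. It also lies in the face generated by $C^1\times\{0\}$ of the cone over $C^1\times F_1$. Lemma~\ref{flag}, applied to that cone and face, gives a face of $\Delta$ with $r$ vertices whose cones all contain $\sigma$. This face must be $J$. So $J\in\Delta$, and $J$ is tight.

Apply Lemma~\ref{flag} to $J$ with $m=1$. Every flag of the overlay area is then determined by an ordering of a facet of $\Delta$ whose first $r$ vertices form $J$. By Lemma~\ref{hvec}(2), the overlay areas in $\Omega$ have at most $D!\,f_{D-1}(\Delta)=O(M^{\lfloor D/2\rfloor})$ flags in total. Their barycentric subdivisions have one simplex per flag.
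\qed\end{proof}

For example, the overlay of two convex partitions of $\R^3$ has complexity $O(M^2)$, the same order as a single partition in the worst case. For $r=1$ the bound is $O(M^{\lceil d/2\rceil})$. Theorem~\ref{main} shows that this is optimal, since each vertex of an area inside $\Omega$ is a vertex of some simplex.

\subsection{Algorithm for Data That Are Not Separable}
Lyu and Li \cite{LL} ask for an efficient algorithm without their separability assumption. Theorem~\ref{overlay} gives one for the Complete CALR Problem. Algorithm 2 is the greedy rule-prepending method of \cite{GKR,TH}, run over intersections of $d+1$ half-spaces. The new ingredient is the bound on the number of rounds. Earlier efficient methods with guarantees, such as \cite{CG,DLV}, treat rectangular areas.

\begin{algorithm}[!htb]
\caption{patchCALR($\bm{DS},T$)}
\KwIn{A dataset $\bm{DS}$ and a number of rounds $T$}
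\KwOut{A function $h$ given by a list of $T$ rules}
Let $\mathcal S$ contain every set $S=\{i\mid x_i\in A_S\}$, where $A_S$ is an intersection of $d+1$ half-spaces\;
Compute a least-squares affine fit $g_S$ on each $S\in\mathcal S$, and set $h\leftarrow0$\;
\For{$t=1,\dots,T$}{
Choose $S$ maximizing the gain $\sum_{i\in S}\bigl[(y_i-h(x_i))^2-(y_i-g_S(x_i))^2\bigr]$\;
Put the rule ``if $x\in A_S$, return $g_S(x)$'' at the front of $h$\;}
\Return $h$\;
\end{algorithm}

\begin{theorem}\label{fit}
For fixed $d$, patchCALR with a suitable $T=O(M^{\lceil d/2\rceil}\log(1/\epsilon))$ solves the Complete CALR Problem in $O(Tn^{d(d+1)+1})$ arithmetic operations.
\end{theorem}
\begin{proof}
Half-spaces cut out $O(n^d)$ subsets of the data, which can be listed from the dual hyperplane arrangement. So $|\mathcal S|=O(n^{d(d+1)})$. Each fit and each gain costs $O(n)$, which gives the running time.

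Let $f$ be a competing function. Apply Theorem~\ref{overlay} with $r=1$ to a simplex containing the data in its interior. Assign each data point to one small simplex that contains it, using the direction rule of Algorithm 1. Each class is cut out by $d+1$ open or closed half-spaces. This partitions the data into at most $s=O(M^{\lceil d/2\rceil})$ members of $\mathcal S$, on each of which $f$ agrees with an affine function.

For any current $h$, the gains of these sets add up to at least $L(h)-L(f)$. The best gain is nonnegative because $\emptyset\in\mathcal S$. Thus each round multiplies $\max\{L(h)-L(f),0\}$ by at most $1-1/s$. This quantity starts at no more than $\sum_i y_i^2$, so $T=\lceil s\ln(1/\epsilon)\rceil$ suffices.
\qed\end{proof}

\subsection{The Effect of a Default Area}
When the areas need not cover the space, a single area can be arbitrarily complicated. The meaningful question is how simple the areas around given groups of points can be made. In the plane, $O(M)$ sides suffice \cite{ERS}. In higher even dimensions, the bound of Theorem~\ref{main} does not survive.

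\begin{theorem}\label{default}
Fix $d\ge3$. Any $M$ finite sets in $\R^d$ with pairwise disjoint convex hulls can be enclosed in pairwise disjoint convex polyhedra with $O(M^{\lfloor d/2\rfloor+1})$ faces in total. For some such sets, every choice of the polyhedra has $\Omega(M^{\lfloor d/2\rfloor+1})$ vertices in total.
\end{theorem}
\begin{proof}
For the upper bound, strictly separate every pair of sets and apply McMullen's theorem to each resulting polyhedron.

For the lower bound, it suffices to construct $3m$ sets for every large $m$. Take a dual cyclic $d$-polytope $A$ with $m+1$ facets and $\Omega(m^{\lfloor d/2\rfloor})$ vertices. After a projective transformation and scaling,
\[
A=\{(v,z)\mid v\in V,\ 0\le z\le g(v)\},\qquad V\subset[-\tfrac14,\tfrac14]^{d-1},
\]
where $g$ is concave, is $\frac12$-Lipschitz and has $m$ affine pieces. Choose $v^t$ in the interior of the $t$-th piece and $v^0$ in the interior of $V$, all with distinct first coordinates. For small $\delta>0$, put $p_t=(v^t,g(v^t)+\delta)$ for $1\le t\le m$, and $p_0=(v^0,-\delta)$. So one point lies just beyond each facet of $A$.

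The affine maps $\Phi_a(v,z)=(v+ae_2,\ z+2av_2+a^2)$ satisfy $\Phi_a\Phi_{a'}=\Phi_{a+a'}$. For $1\le a,t\le m$, take the vertex set of $\Phi_a(A)$, the singleton $\{\Phi_a(p_0)\}$, and the set $T_t=\{\Phi_1(p_t),\dots,\Phi_m(p_t)\}$.

These $3m$ sets have disjoint hulls. The first coordinate separates each $T_t$ from the other $T_{t'}$ and from the singletons. The second coordinate separates copies of $A\cup\{p_0\}$ with different $a$, and $p_0\notin A$. To compare $T_t$ with $\Phi_a(A)$, apply $\Phi_{-a}$. Since $2iv^t_2+i^2\ge|i|/2$ for every integer $i$, the set $\Phi_{-a}(T_t)$ lies in the convex set
\[
\{(v^t+se_2,z)\mid s\in\R,\ z\ge g(v^t)+\delta+|s|/2\}.
\]
This set misses $A$ by the Lipschitz condition.

Now let $C$ be a convex polyhedron that contains $A$ and none of $p_0,\dots,p_m$. Fix $\eta>0$. We claim that if $\delta$ is small enough, independently of $C$, then $C$ lies within distance $\eta$ of $A$. Otherwise $C$ contains a point $y$ at distance exactly $\eta$ from $A$. By compactness, $y$ lies beyond the hyperplane of some facet $t$ by at least a positive amount that depends only on $A$ and $\eta$. The ray from $y$ through $p_t$ then meets that hyperplane within $O(\delta)$ of the chosen relative interior point of the facet, and hence inside the facet. This gives $p_t\in C$, a contradiction.

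Each vertex of $A$ is the unique maximizer of a linear form on $A$. So for small $\eta$, the polytope $C$ has a separate vertex near each vertex of $A$. The same holds for the polyhedron enclosing each of the $m$ copies $\Phi_a(A)$. Together they have $\Omega(m^{\lfloor d/2\rfloor+1})$ vertices.
\qed\end{proof}

\section{Conclusion and Future Work}
This paper proves that a convex partition of $\R^d$ with at least one vertex has a dual homology sphere, however its areas meet. As a result, discontinuities and contacts that are not face-to-face do not increase the maximum number of faces of a complete CALF: max-affine functions are extremal. A default area changes this, and raises the exponent by one in every even dimension $d\ge4$.

Three questions remain. The first is whether $\Delta$ is always a piecewise linear sphere. The second is whether any $M$ disjoint compact convex sets can be covered by about $M^{\lceil d/2\rceil}$ simplices, each meeting only one of the sets. Theorem~\ref{default} does not rule this out, because the simplices covering one set need not have a convex union. The third is how to extend Theorem~\ref{fit} to a default area that contains data, and how far its running time can be reduced.

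\end{document}
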